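\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Nm}{\mathcal N}

\title{Regression Discontinuity Designs under\\ Imprecise but Adaptive Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression discontinuity designs are usually defended on the ground that units cannot control the running variable precisely. We determine when this defense is correct for units that watch a noisy score and adjust costly effort before a deadline. A unit's score is locally randomized if and only if its cost of effort grows faster than quadratically. Under quadratic growth, its density jumps by a factor that is exponential in the value of treatment and independent of its starting position. Under slower growth, the density has a pole. This law gives the exact bias of the design and a necessary and sufficient condition for identification. It also shows when the density test is valid, and when a design that fails the test still identifies a treatment effect.
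\end{abstract}

The standard case for a regression discontinuity (RD) design is that individuals may influence the running variable but cannot control it \textit{precisely}. Chance then decides who ends just above the cutoff and who ends just below it (Lee, 2008; Lee and Lemieux, 2010). The argument is correct when individuals act first and chance acts afterwards. However, many running variables accumulate over time. A student sees her grades arrive, a salesperson sees his sales, and a school sees its enrollment. Each can respond to bad luck with more effort, although none can remove the luck that is still to come.

In this study, we determine when such imprecise but \textit{adaptive} manipulation leaves the design valid. The score is a Brownian motion with volatility $\sigma$. The unit adds a drift $u$ at flow cost $\kappa(u)$ and gains $\beta$ if the final score $R$ reaches the cutoff $c$. Our main result is that, under optimal effort, the unit's score density satisfies
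\begin{equation}\label{eq.law}
 \frac{f(c_+)}{f(c_-)}=e^{\beta\lambda},\qquad
 \lambda\equiv\lim_{u\to\infty}\frac{u^2}{2\sigma^2\kappa(u)}\in[0,\infty].
\end{equation}
Hence, imprecise control delivers local randomization exactly when the cost is superquadratic. It fails for the quadratic cost, the usual specification in models of effort. The failure does not require continuous monitoring. A unit that looks at its score finitely often has a smooth density, but with frequent looks the same jump appears in windows that are wide relative to the noise after the last look.

The ratio in \eqref{eq.law} does not involve the unit's starting score, its natural rate of progress, or any smooth reward for a higher score. These affect whether the unit ends near the cutoff, but not the side on which it ends. All sorting is therefore governed by one index, $\gamma=\beta\lambda$.

This reduction settles several questions about identification. The design is valid for every outcome if and only if $\gamma$ is the same for all units, in which case the density may jump by any amount. The density test is valid if $\gamma$ has one sign. If $\gamma$ takes both signs, the entire history of the score can be distributed as if nobody had manipulated it. Finally, when $\gamma$ is linear in the unobserved gain from treatment, a weight based on the observed outcome removes the sorting.

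\section{Related literature and our contributions}

We contribute to two parts of the RD literature, using tools from stochastic control.

First, we contribute to the foundations of identification. Hahn, Todd, and van der Klaauw (2001) give the continuity condition. Lee (2008) derives it from continuity of the score density given the unit's type. McCrary (2008) distinguishes complete manipulation from partial manipulation, in which chance also plays a role. The view that partial manipulation is harmless remains standard; see Imai, Nishida, and Okamoto (2026, Remark 1). Models that support it draw the noise independently of the unit's position or action (Eckles et al., 2020; Okamoto and Ozaki, 2024). Our starting point is Ishihara and Sawada (2020). They show that the usual argument overlooks \textit{precise selection}, as when only students who have already failed retake an examination. Their conditions restrict the distributions of the scores with and without manipulation. In our model, no unit knows its final status when it acts, and the condition is a necessary and sufficient restriction on costs. Lee's theorem is unaffected; we determine when optimizing behavior satisfies its hypothesis.

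Second, we contribute to the analysis of manipulated designs. Ishihara and Sawada (2020) justify the density test under one-sided manipulation and explain how two-sided manipulation can defeat it. Gerard, Rokkanen, and Rothe (2020) bound treatment effects under a one-sided restriction. Fr\"olich and Huber (2019) and Peng and Ning (2019) adjust for imbalance in observed covariates. We derive the form of the imbalance in unobservables, which leads to an exact bias formula.

Brownian models of effort go back to Holmstr\"om and Milgrom (1987). For an exactly quadratic cost, it is classical that the optimal drift tilts the law of the score exponentially (F\"ollmer, 1985; Bou\'e and Dupuis, 1998; Lehec, 2013); H\'ebert (2018) uses this link with entropy in contract theory. Example \ref{ex.quad} is an instance of that result. The critical role of quadratic growth under Brownian scaling is also familiar (Escobedo and Zuazua, 1991), and Dolinsky, Gottesman, and Gurel-Gurevich (2020) study the least power cost of ending above a threshold. To our knowledge, the behavior of the optimal score distribution at the threshold has not been determined for general costs, for which no explicit solution is available.

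\section{Low-level conditions on the cost of effort}\label{sec.unit}

Consider one unit. Its information is a filtration $(\F_t)_{t\in[0,1]}$ satisfying the usual conditions, and $B$ is a Brownian motion for this filtration. The score is
\[
 X_t=X_0+\int_0^t(\mu_s+u_s)\,ds+\sigma B_t,\qquad R=X_1,\qquad D=1\{R\ge c\}.
\]
The initial score $X_0$ is $\F_0$-measurable and integrable. The natural progress $\mu$ is any bounded progressively measurable process that effort does not affect. A \textit{plan} is a progressively measurable effort process $u$ with $E\int_0^1\kappa(u_t)dt<\infty$. The unit chooses a plan to maximize
\[
 J(u)=E\Big[\beta D+g(R)-\int_0^1\kappa(u_t)\,dt\Big],
\]
where $\beta$ is the value of treatment and $g$ is a smooth reward for the score. In the notation of Ishihara and Sawada (2020), $R^*(0)=X_0+\int_0^1\mu_tdt+\sigma B_1$ and $R^*(1)=R^*(0)+\int_0^1u_tdt$.

\begin{assumption}\label{ass.unit}
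(i) $\beta\ne0$, $\sigma>0$, and $g$ is continuously differentiable with $|g'|\le L$.
(ii) $\kappa$ is even, convex, and continuously differentiable, with $\kappa(0)=0$. As $u\to\infty$, $\kappa'(u)\to\infty$ and $\kappa'(u)/\kappa(u)\to0$.
(iii) The limit $\lambda$ in \eqref{eq.law} exists. If $\lambda=\infty$, then $\kappa(u)/u^2$ is nonincreasing for large $u$.
\end{assumption}

Every power cost $a|u|^p$ with $a>0$ and $p>1$ is allowed. It has $\lambda=0$ if $p>2$, $\lambda=1/(2a\sigma^2)$ if $p=2$, and $\lambda=\infty$ if $p<2$. We call $\gamma\equiv\beta\lambda$ the \textit{sorting index}. Our results hold for every optimal plan; existence is discussed in Appendix \ref{apx.pre}.

We define limits at the cutoff through shrinking windows. Let
\[
 P_+(h)=P(c\le R<c+h),\qquad P_-(h)=P(c-h\le R<c),\qquad f(c_\pm)=\lim_{h\downarrow0}P_\pm(h)/h.
\]
Similarly, $E[\,\cdot\,|R=c_\pm]$ is the limit of the mean over the corresponding window. These agree with the pointwise limits whenever the latter exist.

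\begin{example}\label{ex.quad}
Let $\kappa(u)=u^2/(2\lambda)$, $\sigma=1$, and $\mu=g=c=0$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and set
\[
 N(z)=1+(e^\gamma-1)\Phi(z).
\]
By the facts recalled in Appendix \ref{apx.pre}, the optimal score path has likelihood ratio $e^{\gamma D}/N(X_0)$ relative to the path without effort. Control is thus very imprecise: effort changes the probability of no event by a factor greater than $e^{|\gamma|}$. Nevertheless, the density of $R$ given $X_0$ is $\phi(r-X_0)e^{\gamma1\{r\ge0\}}/N(X_0)$, which jumps. An incentive that raises a student's chance of passing from 50 to 60 percent makes her density jump by 50 percent.
\end{example}

For other costs, the distribution of $R$ has no such form. The main theorem shows that the ratio at the cutoff is nonetheless the same. Let
\[
 m=E\int_0^1\kappa'(u_t)\,dt-E[g'(R)]
\]
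be the expected marginal cost of a score point, net of its smooth reward.

\begin{theorem}\label{thm.main}
Under Assumption \ref{ass.unit}, every optimal plan satisfies $P_+(h)/P_-(h)\to e^\gamma\in[0,\infty]$ as $h\downarrow0$. Specifically:
\begin{enumerate}
\item[(i)] If $\lambda=0$, then $f(c_-)=f(c_+)=m/\beta>0$.
\item[(ii)] If $0<\lambda<\infty$, then $f(c_-)=\lambda m/(e^\gamma-1)>0$ and $f(c_+)=e^\gamma f(c_-)$.
\item[(iii)] If $\lambda=\infty$ and $\beta>0$, then $P_+(h)/h\to\infty$ and $P_-(h)=O(h)$. If $\beta<0$, the sides are reversed.
\end{enumerate}
Hence, the unit's score is locally randomized, in the sense that $P_+(h)/P_-(h)\to1$, if and only if $\kappa(u)/u^2\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{apx.finite} for (i) and (ii), and Appendix \ref{apx.sub} for (iii).
\end{proof}

To see why quadratic growth is the boundary, take $\sigma=1$. When time $h^2$ remains, the remaining noise has size $h$. Offsetting it requires effort of order $1/h$ and costs about $h^2\kappa(1/h)$. In the three cases, this cost diverges, converges to a positive limit, or vanishes. Scaling alone does not give the theorem, because effort at all earlier dates determines who is near the cutoff at the end. The proof controls this accumulated selection by comparing early effort with late effort.

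Case (i) recovers the familiar condition that marginal cost equals the prize times the density at the margin (Lazear and Rosen, 1981). In case (ii), that condition becomes $f(c_+)-f(c_-)=\lambda m$.

\begin{remark}\label{rem.history}
Let $\lambda<\infty$, $t<1$, and $S\in\F_t$ with $P(S)>0$. An optimal plan remains optimal on $[t,1]$ under $P(\cdot|S)$, and rescaling time leaves $\gamma$ unchanged. Applying Theorem \ref{thm.main} to both problems gives $P(S|R=c_+)=P(S|R=c_-)$. Thus, bare winners and bare losers with the same primitives have the same distribution of luck and effort up to any fixed date before the deadline, even when the density jumps.
\end{remark}

One may suspect that continuous monitoring is precise control in disguise. Call $u$ an \textit{$n$-look plan} if each $u_t$ is $\F_{\lfloor nt\rfloor/n}$-measurable. When $\mu=0$, the final score then contains an independent normal term with variance $\sigma^2/n$. Its density is smooth, so the hypothesis of Lee (2008) holds literally.

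\begin{theorem}\label{thm.looks}
Under Assumption \ref{ass.unit} with $\lambda<\infty$, let $P^n_\pm$ be generated by a plan that is optimal among $n$-look plans. If $h_n\to0$ and $nh_n^2\to\infty$, then $P^n_+(h_n)/P^n_-(h_n)\to e^\gamma$.
\end{theorem}
\begin{proof}
See Appendix \ref{apx.finite}.
\end{proof}

Hence, when $\gamma\neq0$, smoothness offers no protection at bandwidths much larger than $\sigma/\sqrt n$.

\section{Identification and detection under adaptive manipulation}\label{sec.pop}

We now consider a population with types $\theta\sim G$. Every primitive may depend on the type. Time $0$ can be any date before the deadline, and $\theta$ may include all that happened until then.

\begin{assumption}\label{ass.pop}
(i) Each type either follows an optimal plan under Assumption \ref{ass.unit} with $\lambda<\infty$, or is passive. A passive type has a score density that is positive and continuous at $c$, and we set its index $\gamma$ to zero.
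(ii) $\sup_{h>0}P(|R-c|\le h\,|\,\theta)/h$ is $G$-integrable.
(iii) For $d\in\{0,1\}$, $E[Y(d)|\theta,R=r]$ is bounded, and it is continuous at $r=c$ with value $y_d(\theta)$.
\end{assumption}

Here, $Y(0)$ and $Y(1)$ are potential outcomes and $Y=Y(D)$. Part (ii) is automatic with finitely many types. Write $E_\pm$ for $E[\,\cdot\,|R=c_\pm]$ and $f_R$ for the population density.

\begin{theorem}\label{thm.pop}
Under Assumption \ref{ass.pop}, for every bounded function $\psi$ of the type,
\begin{equation}\label{eq.tilt}
 \frac{f_R(c_+)}{f_R(c_-)}=E_-[e^\gamma],\qquad E_+[\psi]=\frac{E_-[e^\gamma\psi]}{E_-[e^\gamma]}.
\end{equation}
The RD estimand is
\begin{equation}\label{eq.bias}
 E_+[Y]-E_-[Y]=E_-[Y(1)-Y(0)]+\frac{\mathrm{Cov}_-(e^\gamma,y_1)}{E_-[e^\gamma]}.
\end{equation}
The continuity condition $E_+[Y(d)]=E_-[Y(d)]$ holds for all outcomes satisfying (iii) if and only if $\gamma$ is almost surely constant.
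\end{theorem}
\begin{proof}
By Theorem \ref{thm.main}, each type has $f_\theta(c_+)=e^{\gamma}f_\theta(c_-)>0$. By dominated convergence,
\[
 f_R(c_\pm)=\int f_\theta(c_\pm)\,dG,\qquad f_R(c_\pm)E_\pm[\psi]=\int\psi f_\theta(c_\pm)\,dG,
\]
and $E_\pm[Y(d)]=E_\pm[y_d]$. This gives \eqref{eq.tilt}, \eqref{eq.bias}, and continuity for constant $\gamma$. The type distribution at $c_-$ is equivalent to $G$. Thus, if $\gamma$ is not constant, the outcome $Y(d)=\arctan\gamma$ has positive covariance with $e^\gamma$ and violates continuity.
\end{proof}

The density test concerns the mean of $e^\gamma$, whereas identification concerns its dispersion. One-sided incentives connect the two, because $e^\gamma-1$ has the sign of $\gamma$.

\begin{corollary}\label{cor.test}
Under Assumption \ref{ass.pop}, suppose that $\gamma\ge0$ for all types or $\gamma\le0$ for all types. Then $f_R(c_+)=f_R(c_-)$ if and only if $\gamma=0$ almost surely, in which case the continuity condition holds.
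\end{corollary}

This conclusion parallels Theorem 1 of Ishihara and Sawada (2020), but their assumption does not cover our model. In Example \ref{ex.quad} with $\beta>0$, every unit manipulates, some manipulators fail, and the density of $R^*(1)$ jumps. None of their three cases applies.

With two-sided incentives, one might hope to detect manipulation from interim scores or from the distribution of $R^*(0)$. The next result shows that both can be uninformative. The construction resembles the inconspicuous trading of the insider in Kyle (1985).

\begin{proposition}\label{prop.hidden}
Let $\Gamma$ be any nondegenerate distribution with bounded support and $\int e^\gamma\,\Gamma(d\gamma)=1$. There is a population satisfying Assumption \ref{ass.pop} in which $\gamma\sim\Gamma$ at $c_-$, treatment has no effect, and the RD estimand is positive. In this population, the joint law of $Y$ and the whole path $(X_t)_{t\le1}$ equals that of a population that exerts no effort, has the same law of $R^*(0)$, and satisfies the continuity condition.
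\end{proposition}
\begin{proof}
Use Example \ref{ex.quad} with $\lambda=1$ and write $N_\gamma$ for $N$. Types with $\gamma=0$ exert no effort. Given $X_0$, draw $\gamma$ from $N_\gamma(X_0)\Gamma(d\gamma)$, which has total mass one, and let $\theta=(X_0,\gamma)$. If $\mathbb W$ is the law of the path without effort, the joint law of $\gamma$ and the path is
\[
 N_\gamma(X_0)\,\Gamma(d\gamma)\,\frac{e^{\gamma D}}{N_\gamma(X_0)}\,d\mathbb W=e^{\gamma D}\,\Gamma(d\gamma)\,d\mathbb W.
\]
Hence, the path has law $\mathbb W$, and $\gamma$ has conditional law $e^{\gamma D}\Gamma(d\gamma)$. Set $Y(0)=Y(1)=\gamma$. The estimand is $\mathrm{Cov}_\Gamma(e^\gamma,\gamma)>0$. The same data arise without effort if $Y(d)\sim e^{yd}\Gamma(dy)$ independently of the path.
\end{proof}

Conversely, a restriction on what determines $\gamma$ can restore identification, whatever its sign.

\begin{corollary}\label{cor.repair}
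Suppose that Assumption \ref{ass.pop} holds and $\gamma$ is bounded.
\begin{enumerate}
\item[(i)] If $\gamma$ is a function of an observed covariate $W=W(\theta)$, this function is identified, and
\[
 E_-[Y(1)-Y(0)]=E_+[e^{-\gamma}Y]/E_+[e^{-\gamma}]-E_-[Y].
\]
\item[(ii)] If $Y(0)$ and $Y(1)$ are functions of the type and $\gamma=\alpha_0+\alpha\{Y(1)-Y(0)\}$ for constants $\alpha_0$ and $\alpha$, then weighting by $e^{-\alpha Y}$ equates the type distributions on the two sides. In particular,
\[
 \frac{E_+[e^{-\alpha Y}Y]}{E_+[e^{-\alpha Y}]}-\frac{E_-[e^{-\alpha Y}Y]}{E_-[e^{-\alpha Y}]}
 =\frac{E_-[e^{-\alpha Y(0)}\{Y(1)-Y(0)\}]}{E_-[e^{-\alpha Y(0)}]}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), \eqref{eq.tilt} shows that $e^{\gamma}$ is $f_R(c_+)/f_R(c_-)$ times the likelihood ratio of $W$ between the two sides. The formula is \eqref{eq.tilt} with $\psi=e^{-\gamma}y_1$ and $\psi=e^{-\gamma}$. For (ii), substitute $e^\gamma e^{-\alpha Y(1)}=e^{\alpha_0}e^{-\alpha Y(0)}$ into \eqref{eq.tilt}.
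\end{proof}

Part (ii) is a Roy model with a common $\lambda$, in which units sort on gains that the researcher never observes. The true $\alpha$ must balance every bounded predetermined covariate after weighting. If only one value does so, which is a property of the observed distribution, the weighted effect is point identified. Otherwise, $\alpha$ is a scalar sensitivity parameter. Similar weights are used for nonignorable missing data (Kim and Yu, 2011), where the exponential form is assumed rather than derived.

\section{Discussions for empirical practice}

\subsection{Arguments for identification}

Showing that the score contains uncontrollable noise does not complete an identification argument. Our results suggest three ways to complete it.

The first is timing. If the noise realized after the last opportunity to react is large relative to the bandwidth, the classical argument applies. This is plausible for an examination that is graded after the student leaves. A policy maker can create the same situation by withholding interim scores for a period before the deadline.

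The second is cost. If bursts of effort are more than quadratically expensive, Theorem \ref{thm.main} gives local randomization even under continuous feedback. This claim needs evidence when the score is visible and last-minute effort is feasible. For example, Allen et al. (2017) find that marathon times bunch just ahead of round numbers and that runners adjust their effort near the finish.

The third is homogeneity. If units share a finite $\gamma$, the design is valid despite their manipulation.

\subsection{Interpreting a discontinuous density}

In the retake example of Ishihara and Sawada (2020), a density jump biases the design because units that started far below the cutoff are weighted differently on the two sides. Remark \ref{rem.history} shows that adaptive effort does not have this effect. Ability that acts through $X_0$, $\mu$, or $g$ is balanced among units with the same $\gamma$. Ability that lowers the cost of intense effort or raises the stake need not be balanced.

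The covariates to examine after a rejection are therefore those that predict stakes, costs, and volatility. Equation \eqref{eq.tilt} also holds within each subgroup, where the density ratio is the subgroup mean of $e^\gamma$. A common index implies equal ratios across subgroups, and this implication can be tested.

\section{Conclusion}

We have derived the behavior of a running variable at the cutoff from the decisions of units that observe its progress. Imprecise control implies local randomization if and only if the cost of effort is superquadratic. At the quadratic boundary, one index determines the density jump, the bias, and the weights that remove the bias.

The analysis has limits. The noise is additive and Brownian, and we exclude costs for which $\kappa(u)/u^2$ has no limit. The results concern identification, and inference for Corollary \ref{cor.repair} remains to be developed. Finally, each unit acts alone. In an election, two opponents steer the same score. Extending \eqref{eq.law} to that game may inform the disagreement between Caughey and Sekhon (2011) and Eggers et al. (2015) about sorting in close races.

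\appendix

\section{Appendix. Preliminaries}\label{apx.pre}

\paragraph{Normalization.} Replacing $X$ by $(X-c)/\sigma$ preserves $\lambda$ and multiplies both $m$ and $f$ by $\sigma$. Hence, take $c=0$ and $\sigma=1$. Reflecting the score if necessary, take $\beta>0$. The prize is then $\beta1_\Pi(R)$, where $\Pi$ is $[0,\infty)$ or $(0,\infty)$; the proofs cover both.

We treat $n$-look plans together with unrestricted plans, for which we write $n=\infty$. A \textit{decision time} is a multiple of $1/n$ if $n<\infty$, and any stopping time if $n=\infty$. Throughout, $u$ is optimal and $E_T=E[\,\cdot\,|\F_T]$. Constants $C$ may change between occurrences. They depend only on the primitives, and not on $n$, $h$, or $K$.

\paragraph{Two classical facts.} Let $H(\cdot|\cdot)$ be relative entropy, $\Nm_z$ the normal law with mean $z$ and variance one, and $\tilde B$ a Brownian motion for some filtration.

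\textit{Fact 1} (Lehec, 2013, Proposition 1). If $b$ is progressively measurable and $\rho$ is the law of $z+\int_0^1b_rdr+\tilde B_1$, then $H(\rho|\Nm_z)\le\frac12E\int_0^1b_r^2dr$. This also holds conditionally on the initial $\sigma$-field, as follows by applying it given each initial event and using the variational formula for $H$.

\textit{Fact 2} (F\"ollmer, 1985; Lehec, 2013, Theorems 2 and 4). Let $q(y)$ be $e^{\gamma1\{y\ge0\}}$ with $\gamma$ finite, or $1\{y>0\}$. Put $q_r(y)=E[q(y+\tilde B_{1-r})]$. The equation
\[
 d\zeta_r=a_r\,dr+d\tilde B_r,\qquad a_r=(\log q_r)'(\zeta_r),\qquad\zeta_0=z,
\]
has a strong solution. Its path has likelihood ratio $q(\zeta_1)/q_0(z)$ relative to Brownian motion from $z$, and $\frac12E\int_0^1a_r^2dr=H(\mathrm{law}(\zeta_1)|\Nm_z)$. The required pathwise uniqueness holds because both drifts are Lipschitz on each time interval $[0,r]$, $r<1$.

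For finite $\gamma$, let $k_z(dy)=\phi(y-z)e^{\gamma1\{y\ge0\}}dy/N(z)$. For any $\rho$ with $H(\rho|\Nm_z)<\infty$, direct calculation gives
\begin{equation}\label{eq.gibbs}
 \gamma\rho(\Pi)-H(\rho|\Nm_z)=\log N(z)-H(\rho|k_z).
\end{equation}
Facts 1 and 2 and \eqref{eq.gibbs} yield Example \ref{ex.quad}.

\paragraph{Existence.} Let $\mu=0$. For $n<\infty$, backward induction gives an optimal plan, because each step maximizes a continuous coercive function. For $n=\infty$, maximize over filtered spaces as well as plans. Along a maximizing sequence, the expected cost is bounded, so the laws of $(X_0,B,\int_0^\cdot u)$ are tight and $g(R)$ is uniformly integrable. In any limit, $B$ remains a Brownian motion for the joint filtration. The cost is lower semicontinuous and the prize is upper semicontinuous for closed $\Pi$, so the limit is optimal. If $\lambda<\infty$, Fact 1 excludes an atom at zero, which covers open $\Pi$ as well.

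\paragraph{Consequences of optimality.} At a decision time $T\le1$, the unit may switch on any event in $\F_T$ to a continuation $u'$ with final score $R'$. Because $g$ is Lipschitz,
\begin{equation}\label{eq.switch}
 E_T\Big[\beta1_\Pi(R)-\int_T^1\{\kappa(u)-L|u|\}\Big]\ge
 E_T\Big[\beta1_\Pi(R')-\int_T^1\{\kappa(u')+L|u'|\}\Big].
\end{equation}
Taking $u'=0$ and using $L|u|\le\kappa(u)/2+C$, we obtain
\begin{equation}\label{eq.cost}
 E_T\int_T^1\kappa(u)\le2\beta P(R\in\Pi|\F_T)+C(1-T).
\end{equation}

Let $J_0$ be $J$ without the prize. The \textit{shifted plan} $u^\varepsilon=u+2\varepsilon1_{[0,1/2)}$ raises the score by $\varepsilon$ from time $1/2$ onward.

\begin{lemma}\label{lem.shift}
Uniformly in $n$, the following hold.
\begin{enumerate}
\item[(a)] $J_0(u^\varepsilon)-J_0(u)=-\varepsilon m+o(\varepsilon)$ as $\varepsilon\to0$.
\item[(b)] $\beta P(R\notin\Pi,\ R+\varepsilon\in\Pi)\le\varepsilon m+o(\varepsilon)$ as $\varepsilon\downarrow0$.
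\item[(c)] $u\ge-C$ almost everywhere, and $1/C\le m\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Because $\kappa'$ is continuous and $\kappa'/\kappa\to0$, we have $|\kappa'|\le C(1+\kappa)$ and
\[
 \sup_x\frac{|\kappa'(x+\varepsilon)-\kappa'(x)|}{1+\kappa(x)}\to0\quad\text{as }\varepsilon\to0.
\]
By \eqref{eq.cost}, $E\int\kappa(u)\le C$ and $E|R|\le C$. Hence, $m\le C$. Moreover, uniformly in $n$ and over feasible plans $\xi$ with $|\xi|\le2$,
\[
 J_0(u+\varepsilon\xi)-J_0(u)=-\varepsilon\Lambda(\xi)+o(\varepsilon),\qquad
 \Lambda(\xi)\equiv E\int_0^1\xi_t\{\kappa'(u_t)-g'(R)\}\,dt.
\]
Note that $\Lambda(1)=m$. The direction $\xi=2\cdot1_{[0,1/2)}-1$ leaves $R$ unchanged, so optimality gives $\Lambda(\xi)=0$. This proves (a), and (b) follows from $J(u^\varepsilon)\le J(u)$.

Raising the score never loses the prize, so $\Lambda(\xi)\ge0$ whenever $\xi\ge0$. Choose $\bar u$ with $\kappa'(\bar u)=L+1$. Taking $\xi=1\{u<-\bar u\}$ shows that $u\ge-\bar u$ almost everywhere. Taking $\xi=1\{u\le\bar u\}$ gives
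\begin{equation}\label{eq.large}
 E\int_0^11\{u_t>\bar u\}\,dt\le\Lambda(1\{u>\bar u\})\le m.
\end{equation}

It remains to bound $m$ from below. Let $\hat X$ be the score under $\min(u,\bar u)$. Its total drift $b$ is bounded. We claim that
\begin{equation}\label{eq.lower}
 P(\hat X_1\in I)\ge|I|/C\quad\text{for every interval }I\subset[-1,1].
\end{equation}
By Girsanov's theorem, $\hat X-X_0$ is a Brownian motion under a measure $Q$ that agrees with $P$ on $\F_0$ and satisfies $dP/dQ=\exp(\int b\,d\hat X-\frac12\int b^2)$. Fix $x_0$ with $P(|X_0|\le x_0)>0$, and let $S=\{|X_0|\le x_0,\hat X_1\in I\}$. Then $Q(S)\ge|I|/C$. In the filtration enlarged by $\hat X_1$, the process $\hat X$ is a Brownian bridge under $Q$, with drift $(\hat X_1-\hat X_t)/(1-t)$. Therefore,
\[
 \Big|E_Q\Big[\int b\,d\hat X\,\Big|\,S\Big]\Big|\le C\int_0^1\frac{(1-t)(x_0+1)+\sqrt{1-t}}{1-t}\,dt\le C.
\]
Jensen's inequality gives $P(S)\ge Q(S)/C$, which proves \eqref{eq.lower}.

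Suppose that $m\to0$ along some sequence of optimal plans, possibly a constant sequence. The plans are uniformly integrable because $\kappa$ is superlinear. By \eqref{eq.large}, $E|R-\hat X_1|\to0$. Applying \eqref{eq.lower} to $I=[-2\varepsilon/3,-\varepsilon/3]$, we obtain $\liminf P(-\varepsilon<R<0)\ge\varepsilon/C$ for each $\varepsilon\in(0,1]$. This contradicts (b) for small $\varepsilon$.
\end{proof}

\section{Appendix. Quadratic and superquadratic costs}\label{apx.finite}

Let $\lambda<\infty$. We consider $h\in(0,1]$ such that $s=1-h^2$ is a decision time, and put $Z=X_s/h$. In this section, $o(1)$ denotes a term bounded by a deterministic quantity that vanishes as $h\to0$ and $nh^2\to\infty$. Because $u^2\le C(1+\kappa(u))$, \eqref{eq.cost} gives
\begin{equation}\label{eq.moment}
 E_s\int_s^1u^2\le C,\qquad E_s\int_s^1|u|\le Ch,\qquad E_s(X_t-X_s)^2\le C_1h^2\quad(s\le t\le1).
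\end{equation}
Define $v=\lambda^{-1}\log N$ if $\lambda>0$ and $v=\beta\Phi$ if $\lambda=0$. In both cases, $v$ is smooth, bounded, and strictly increasing, and $1\le N\le e^\gamma$.

The first lemma solves the last stage of the problem approximately.

\begin{lemma}\label{lem.local}
(a) From any $\F_s$-measurable score $hz$ at time $s$, there is a feasible continuation $u'$ with $E_s\int_s^1|u'|\le Ch$ and
\[
 E_s\Big[\beta1_\Pi(R')-\int_s^1\kappa(u')\Big]\ge v(z)-o(1).
\]
(b) The optimal plan satisfies $V\equiv E_s[\beta1_\Pi(R)-\int_s^1\kappa(u)]\le v(Z)+o(1)$.

\noindent(c) The conditional law $\rho$ of $R/h$ given $\F_s$ is within $o(1)$ of $k_Z$ in total variation.
\end{lemma}
\begin{proof}
(a) The term $\int_s^1\mu$ changes $R'/h$ by $O(h)$. If $\lambda=0$, it therefore suffices to take $u'=0$.

If $\lambda>0$, apply Fact 2 with $q(y)=e^{\gamma1\{y\ge0\}}$ and $\tilde B_r=(B_{s+h^2r}-B_s)/h$. Then $\zeta_1\sim k_z$, $|a_r|\le C/\sqrt{1-r}$, and $\frac12E_s\int a^2=H(k_z|\Nm_z)\le\gamma$. For $n=\infty$, set $u'_{s+h^2r}=a_r/h$. For $n<\infty$, exert no effort in the first period after $s$, and in each later period use the average of this process over the preceding period. In both cases, $\int_s^1(u')^2\le\int_0^1a^2$ and
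\[
 |R'/h-\zeta_1|\le Ch+C(nh^2)^{-1/2}.
\]
The density of $k_z$ is bounded uniformly in $z$, so the winning probability is $k_z(\Pi)+o(1)$. For each $\eta>0$, we have $\lambda\kappa(x)\le(1+\eta)x^2/2+C_\eta$. Hence, $\lambda E_s\int\kappa(u')\le H(k_z|\Nm_z)+o(1)$. Now apply \eqref{eq.gibbs} with $\rho=k_z$. The bound on $E_s\int|u'|$ follows from the Cauchy--Schwarz inequality.

(b) and (c). For each $\eta>0$, we have $x^2/2\le(\lambda+\eta)\kappa(x)+C_\eta$. Fact 1, \eqref{eq.cost}, and \eqref{eq.moment} give
\[
 H(\rho|\Nm_Z)\le\tfrac12E_s\int_s^1(u+\mu)^2\le\lambda E_s\int_s^1\kappa(u)+o(1).
\]
If $\lambda=0$, then $k_Z=\Nm_Z$. Pinsker's inequality gives (c), and $V\le\beta\rho(\Pi)$ gives (b). If $\lambda>0$, \eqref{eq.gibbs} gives
\[
 \lambda V\le\lambda v(Z)-H(\rho|k_Z)+o(1),
\]
which proves (b). By (a), \eqref{eq.switch}, and \eqref{eq.moment}, $V\ge v(Z)-o(1)$. Thus, $H(\rho|k_Z)=o(1)$, and (c) follows from Pinsker's inequality.
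\end{proof}

The second lemma links the last stage to the marginal cost of early effort.

\begin{lemma}\label{lem.link}
For fixed $K>0$ and $\delta\in\mathbb R$,
\begin{equation}\label{eq.link}
\begin{split}
 &E\big[\{v(Z+\delta)-v(Z)-o(1)\}1\{|Z|\le K\}\big]\\
 &\qquad\le\{\delta m+o(1)\}h+\beta1\{\delta<0\}P(|R|\le|\delta|h,\ |Z|>K).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $s\ge1/2$. Follow $u^{\delta h}$ until time $s$, when the score is $h(Z+\delta)$. Switch to the continuation in Lemma \ref{lem.local}(a) if $|Z|\le K$, and continue with $u$ otherwise. The change in $J$ has three parts.

First, the shift changes $J_0$ by $-\{\delta m+o(1)\}h$. Second, on $\{|Z|\le K\}$, the expected prize less the remaining cost changes by at least $v(Z+\delta)-v(Z)-o(1)$. On this event, replacing $g(R+\delta h)$ by $g(R')$ loses at most $LE_s\int_s^1(|u|+|u'|)\le Ch$. Third, on $\{|Z|>K\}$, the prize is lost only if $\delta<0$ and $|R|\le|\delta|h$. The sum of the three parts is nonpositive by optimality.
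\end{proof}

The third lemma shows that earlier effort cannot accumulate unbounded density near the cutoff.

\begin{lemma}\label{lem.mass}
There are constants $A$ and $n_0$ such that $P(|X_t|\le r)\le Ar$ whenever $r>0$, $nr^2\ge n_0$, and $\max(0,1-r^2)\le t\le1$. Moreover, if $nh^2\ge n_0$, $b\ge1$, and $K\ge2b$, then
\begin{equation}\label{eq.tail}
 P(|R|\le bh,\ |Z|>K)\le Ch/K.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $P(|X_s|\le r)\le A'r$ for all $r\ge h$. Split $\{|Z|>K\}$ into the events $\{2^jK<|Z|\le2^{j+1}K\}$. For $t\in[s,1]$ and $K\ge2b\ge2$, \eqref{eq.moment} and Chebyshev's inequality give
\begin{equation}\label{eq.dyadic}
 P(|X_t|\le bh,\ |Z|>K)\le\sum_{j\ge0}A'2^{j+1}Kh\,\frac{4C_1}{4^jK^2}=\frac{16C_1A'h}{K}.
\end{equation}
Thus, \eqref{eq.tail} follows from the first claim.

Fix $K=\max(2,64C_1)$. The function $v(z+1)-v(z)$ is bounded away from zero on $[-K,K]$. Hence, \eqref{eq.link} with $\delta=1$ gives constants $C_2$ and $n_0\ge1$ such that $P(|Z|\le K)\le C_2h$ for small $h$ with $nh^2\ge n_0$. Enlarging $C_2$ removes the requirement that $h$ be small.

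For $\varepsilon>0$ with $n\varepsilon^2\ge n_0$, let $A_\varepsilon\le1/\varepsilon$ be the supremum of $P(|X_t|\le r)/r$ over $r\ge\varepsilon$ and $\max(0,1-r^2)\le t\le1$. Given such a pair with $r\le1$, choose $h\in[r,2r]$ for which $1-h^2$ is a decision time. By \eqref{eq.dyadic} with $b=1$ and $A'=A_\varepsilon$,
\[
 P(|X_t|\le r)\le C_2h+A_\varepsilon h/4\le(2C_2+A_\varepsilon/2)r.
\]
Pairs with $r>1$ contribute at most one to the supremum. Therefore, $A_\varepsilon\le\max(1,4C_2)$, whatever $\varepsilon$ and $n$ are.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(i), (ii) and Theorem \ref{thm.looks}]
Define measures on $\mathbb R$ by
\[
 \nu_h(S)=h^{-1}P(R/h\in S),\qquad\pi_h(S)=h^{-1}P(X_{1-h^2}/h\in S).
\]
Take any sequence with $h\to0$ and $nh^2\to\infty$. We may assume that $1-h^2$ is a decision time, since rounding changes $h$ by a factor tending to one and the limit found below has no atoms. For each integer $\ell\ge1$, $1-(\ell h)^2$ is then eventually a decision time too. By Lemma \ref{lem.mass}, $\nu_h$ and $\pi_{\ell h}$ give mass at most $Ab$ to $[-b,b]$ for all $b\ge1$. Pass to a subsequence along which $m\to m_*>0$, and $\nu_h\to\nu$ and $\pi_{\ell h}\to\pi^\ell$ vaguely for every $\ell$. The limits obey the same mass bound.

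\textit{Step 1: the form of $\nu$.} Let $\psi$ be continuous with compact support. By Lemma \ref{lem.local}(c) and Lemma \ref{lem.mass}, for each large $K$,
\[
 \int\psi\,d\nu_h=\int_{[-K,K]}\Big(\int\psi\,dk_z\Big)\pi_h(dz)+o(1)+O(1/K).
\]
Take the limit along the subsequence, and then let $K\to\infty$ through values for which $\pm K$ are not atoms of $\pi^1$. We find that $\nu$ has density $e^{\gamma1\{y\ge0\}}w_1(y)$, where
\[
 w_\ell(y)\equiv\int\frac{\phi(y-z)}{N(z)}\,\pi^\ell(dz).
\]

\textit{Step 2: $w_1$ is constant.} Step 1 also applies with $\ell h$ in place of $h$. Because $\nu_{\ell h}(S)=\nu_h(\ell S)/\ell$, it gives $w_\ell(y)=w_1(\ell y)$. The mass bound and $N\ge1$ imply $|w_\ell'|\le C$ on $[-1,1]$, uniformly in $\ell$. Hence, $|w_1'|\le C/\ell$ on $[-\ell,\ell]$ for every $\ell$, and $w_1$ equals a constant $w$. Consequently,
\begin{equation}\label{eq.limits}
 P_-(h)/h\to w,\qquad P_+(h)/h\to e^\gamma w.
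\end{equation}
Convolution with $\phi$ is injective on tempered distributions, because the Fourier transform of $\phi$ has no zeros. Thus, $w_1\equiv w$ also implies $\pi^1(dz)=wN(z)\,dz$.

\textit{Step 3: the value of $w$.} Divide \eqref{eq.link} by $h$, take the limit along the subsequence, and let $K\to\infty$ using \eqref{eq.tail}. This yields
\[
 w\int\{v(z+\delta)-v(z)\}N(z)\,dz\le\delta m_*\quad\text{for every }\delta\in\mathbb R.
\]
The integral equals $\int v'(y)\int_{y-\delta}^yN(z)\,dz\,dy$. Dividing by $\delta$ and letting $\delta\to0$ from each side, we obtain $w\int v'N=m_*$. Finally, $\int v'N$ equals $(e^\gamma-1)/\lambda$ if $\lambda>0$ and $\beta$ if $\lambda=0$.

In particular, $w>0$, so \eqref{eq.limits} gives $P_+(h)/P_-(h)\to e^\gamma$. Every sequence has such a subsequence, which proves Theorem \ref{thm.looks}. For a fixed plan with $n=\infty$, we have $m_*=m$, so $w$ does not depend on the subsequence. This proves Theorem \ref{thm.main}(i) and (ii).
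\end{proof}

\section{Appendix. Subquadratic costs}\label{apx.sub}

\begin{proof}[Proof of Theorem \ref{thm.main}(iii)]
Let $\lambda=\infty$ and $n=\infty$. Lemma \ref{lem.shift} gives the $O(h)$ bound on the losing side. We must show that $P(R\in\Pi,R<h)/h\to\infty$. The idea is that, if narrow wins were not this frequent, the unit would gain by working less early and making up the difference only when necessary.

Let $\kappa(x)/x^2$ be nonincreasing for $x\ge x_1$, and put $\omega=h^2\kappa(1/h)$. Then $\omega\to0$, and $h^2\le\omega$ for small $h$. For small $h$, all $x$, and all $K\ge1$,
\begin{equation}\label{eq.growth}
 \kappa(x)\le\omega(h^{-2}+x^2),\qquad
 |x|\le\frac1h+\frac{h\kappa(x)}{\omega},\qquad
 \kappa\Big(x+\frac xK\Big)\le\Big(1+\frac3K\Big)\kappa(x)+C.
\end{equation}
The first and third inequalities follow from the monotonicity of $\kappa(x)/x^2$, and the second from convexity. Define
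\[
 p_h=P\Big(R\in\Pi,\ \min_{1-h^2\le t\le1}X_t\le h\Big).
\]

\textit{Step 1: a sure win is cheap near the cutoff.} Suppose that the score is $z\sqrt{1-T}$ at a stopping time $T\in[1-h^2,1)$. Apply Fact 2 with $q=1\{y>0\}$ to the Brownian motion on $[T,1]$, rescaled to unit time. The effort $u'=a/\sqrt{1-T}-\mu$ gives $R'>0$ almost surely. With $z^-=\max(-z,0)$, we have $E_T\int a^2=-2\log\Phi(z)\le C\{1+(z^-)^2\}$. By \eqref{eq.growth},
\begin{equation}\label{eq.insure}
 E_T\int_T^1\{\kappa(u')+L|u'|\}\le C\omega\{1+(z^-)^2\}.
\end{equation}
We call this continuation \textit{insurance}.

\textit{Step 2: $p_h$ is at most twice the probability of a narrow win.} Let $T$ be the first time in $[1-h^2,1]$ at which $X_t\in[0,h]$, with $T=\infty$ if there is none. By continuity, $T\le1$ on the event defining $p_h$. On $\{T<1\}$, comparison with insurance in \eqref{eq.switch} gives
\[
 \beta P(R\notin\Pi|\F_T)+\tfrac12E_T\int_T^1\kappa(u)\le C\omega.
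\]
The second inequality in \eqref{eq.growth} then gives $E_T|R-X_T|\le Ch$. Hence, there is $C_3>1$ such that $P(R\in\Pi,R<C_3h|\F_T)\ge1/2$ on $\{T<1\}$ for small $h$. On $\{T=1\}$, we have $R\le h$. Therefore,
\[
 p_h\le2P(R\in\Pi,\ R<C_3h),
\]
and it suffices to prove that $p_h/h\to\infty$.

\textit{Step 3: visits to a wider window.} Fix $K\ge1$. From now on, let $T$ be the first time in $[1-h^2,1]$ at which $X_t\in[-Kh,h]$. On $\{T\le1\}$, the event $B_1\ge B_T$ has conditional probability at least $1/2$. Because $u+\mu\ge-C$, this event implies $R>-(K+1)h$ for small $h$. Separating wins from losses and applying Lemma \ref{lem.shift}(b), we obtain the first of the following bounds. The second follows from \eqref{eq.cost}:
\begin{equation}\label{eq.visit}
 P(T\le1)\le2p_h+CKh,\qquad E\Big[1\{T\le1\}\int_T^1\kappa(u)\Big]\le2\beta p_h+Ch^2.
\end{equation}

\textit{Step 4: the deviation.} Follow $u^{-h/2}$, which raises $J_0$ by $mh/2+o(h)$. Modify this plan at time $T$, which is still defined from the original score $X$, as follows.

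\begin{enumerate}
\item[(a)] If $T=\infty$, or if $T=1$ and $X_T=h$, make no change. Then $R\ge h$ or $R<-Kh$, so no prize is lost.

\item[(b)] If $T=1-h^2$, or if $T<1$ and $X_T=h$, buy insurance from the shifted score $X_T-h/2$. Here, $z^-\le K+1$ and no prize is lost. Because $L|u|-\kappa(u)\le C$, \eqref{eq.insure} bounds the conditional expected loss in $J_0$ from this change by $CK^2\omega$.

\item[(c)] Otherwise, $1-h^2<T\le1$ and $X_T=-Kh$. Use effort $(1+1/K)u$ after $T$. By \eqref{eq.growth}, the loss in cost and smooth reward is at most $(4/K)\int_T^1\kappa(u)+Ch^2$. The new final score is $R-h/2+K^{-1}\int_T^1u$. If $R\in\Pi$ and $\int_T^1\mu+B_1-B_T<Kh/2$, then $\int_T^1u>Kh/2$, so the new score exceeds $R$. By Chebyshev's inequality, the conditional probability of losing a prize is at most $C/K^2$.
\end{enumerate}

The deviation cannot be profitable. Combining the three cases with \eqref{eq.visit}, we obtain
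\[
 \frac{mh}2-o(h)\le\frac{Cp_h}{K}+C\Big(K^2\omega+\frac1{K^2}\Big)(p_h+Kh).
\]
For fixed $K$ and small $h$, we have $K^2\omega\le K^{-2}$, so the right side is at most $C(p_h+h)/K$. Hence, $\liminf_{h\downarrow0}p_h/h\ge mK/C-1$. Because $m>0$ and $K$ is arbitrary, $p_h/h\to\infty$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allen, E. J., P. M. Dechow, D. G. Pope, and G. Wu (2017): ``Reference-Dependent Preferences: Evidence from Marathon Runners,'' \textit{Management Science}, 63, 1657--1672.

Bou\'e, M., and P. Dupuis (1998): ``A Variational Representation for Certain Functionals of Brownian Motion,'' \textit{Annals of Probability}, 26, 1641--1659.

Caughey, D., and J. S. Sekhon (2011): ``Elections and the Regression Discontinuity Design: Lessons from Close U.S. House Races, 1942--2008,'' \textit{Political Analysis}, 19, 385--408.

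Dolinsky, Y., B. Gottesman, and O. Gurel-Gurevich (2020): ``A Note on Costs Minimization with Stochastic Target Constraints,'' \textit{Electronic Communications in Probability}, 25.

Eckles, D., N. Ignatiadis, S. Wager, and H. Wu (2020): ``Noise-Induced Randomization in Regression Discontinuity Designs,'' arXiv:2004.09458.

Eggers, A. C., A. Fowler, J. Hainmueller, A. B. Hall, and J. M. Snyder (2015): ``On the Validity of the Regression Discontinuity Design for Estimating Electoral Effects,'' \textit{American Journal of Political Science}, 59, 259--274.

Escobedo, M., and E. Zuazua (1991): ``Large Time Behavior for Convection-Diffusion Equations in $\mathbb R^N$,'' \textit{Journal of Functional Analysis}, 100, 119--161.

F\"ollmer, H. (1985): ``An Entropy Approach to the Time Reversal of Diffusion Processes,'' in \textit{Stochastic Differential Systems}, Springer, 156--163.

Fr\"olich, M., and M. Huber (2019): ``Including Covariates in the Regression Discontinuity Design,'' \textit{Journal of Business \& Economic Statistics}, 37, 736--748.

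Gerard, F., M. Rokkanen, and C. Rothe (2020): ``Bounds on Treatment Effects in Regression Discontinuity Designs with a Manipulated Running Variable,'' \textit{Quantitative Economics}, 11, 839--870.

Hahn, J., P. Todd, and W. van der Klaauw (2001): ``Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design,'' \textit{Econometrica}, 69, 201--209.

H\'ebert, B. (2018): ``Moral Hazard and the Optimality of Debt,'' \textit{Review of Economic Studies}, 85, 2214--2252.

Holmstr\"om, B., and P. Milgrom (1987): ``Aggregation and Linearity in the Provision of Intertemporal Incentives,'' \textit{Econometrica}, 55, 303--328.

Imai, S., K. Nishida, and Y. Okamoto (2026): ``Evaluating Threshold Policies in Randomized Threshold Designs: A Cautionary Tale for Regression Discontinuity Designs,'' arXiv:2610.02938.

Ishihara, T., and M. Sawada (2020): ``Manipulation-Robust Regression Discontinuity Designs,'' arXiv:2009.07551, revised version.

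Kim, J. K., and C. L. Yu (2011): ``A Semiparametric Estimation of Mean Functionals with Nonignorable Missing Data,'' \textit{Journal of the American Statistical Association}, 106, 157--165.

Kyle, A. S. (1985): ``Continuous Auctions and Insider Trading,'' \textit{Econometrica}, 53, 1315--1335.

Lazear, E. P., and S. Rosen (1981): ``Rank-Order Tournaments as Optimum Labor Contracts,'' \textit{Journal of Political Economy}, 89, 841--864.

Lee, D. S. (2008): ``Randomized Experiments from Non-random Selection in U.S. House Elections,'' \textit{Journal of Econometrics}, 142, 675--697.

Lee, D. S., and T. Lemieux (2010): ``Regression Discontinuity Designs in Economics,'' \textit{Journal of Economic Literature}, 48, 281--355.

Lehec, J. (2013): ``Representation Formula for the Entropy and Functional Inequalities,'' \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 885--899.

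McCrary, J. (2008): ``Manipulation of the Running Variable in the Regression Discontinuity Design: A Density Test,'' \textit{Journal of Econometrics}, 142, 698--714.

Okamoto, Y., and Y. Ozaki (2024): ``Bounds on Extrapolated Treatment Effects in Regression Discontinuity Designs,'' arXiv:2412.04265.

Peng, S., and Y. Ning (2019): ``Regression Discontinuity Design under Self-selection,'' arXiv:1911.09248.
\endgroup

\end{document}
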